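\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Lp}{\mathbf{L}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\comp}{comp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Testing cluster structure of graphs with a query bound independent of the conductance}
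\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph is $(k,\phi)$-clusterable if its vertices split into at most $k$ sets, each inducing a subgraph of conductance at least $\phi$. The known testers for this property in the bounded degree model pay a factor polynomial in $1/\phi$. We remove that factor. For fixed $k$, a fixed degree bound $d\ge3$, all $\phi,\mu\in(0,1]$ and $\epsilon\ge1/n$, we distinguish $(k,\phi)$-clusterable graphs from graphs that are $\epsilon$-far from $(k,c\mu\phi^2)$-clusterable, where $c=c(k,d)>0$, using
\[
\Ot\big(n^{\mu}\sqrt{n/\epsilon}\big)\text{ classical queries}\qquad\text{or}\qquad \Ot\big(n^{\mu}(n/\epsilon)^{1/3}+1/\epsilon\big)\text{ quantum queries.}
\]
For $\mu=1/\log n$, $d\ge4$ and $\epsilon$ at most a small multiple of $1/\log n$, both bounds are optimal up to polylogarithmic factors among bounds valid for all $\phi$. When the graphs to be rejected have $k+1$ disjoint sets of size $n/(5k)$ or more and conductance at most a small multiple of $\phi^2/\log n$, we show that the quantum query complexity is $\widetilde\Theta(n^{1/3}\phi^{-2/3})$, for $d\ge 4$ and every $\phi$ between a large multiple of $1/n$ and a small constant. All bounds count queries, not running time. The tester searches for $k+1$ vertices whose random walk distributions are far from linearly dependent.
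\end{abstract}

\section{Introduction}

We work in the bounded degree model of Goldreich and Ron \cite{GR02}. An algorithm knows the vertex set of a graph $G=(V,E)$ with $n$ vertices and maximum degree at most $d$, and it may ask for the $i$th neighbor of any vertex. A quantum algorithm may ask in superposition. The graph is $\epsilon$-far from a property if more than $\epsilon dn$ edge insertions and deletions are needed to reach a graph of maximum degree at most $d$ with that property. Testers must be correct with probability $2/3$. Throughout, $k$ and $d$ are constants, hidden constants may depend on them, and $\Ot$ and $\Omt$ hide powers of $\log n$.

The conductance of a nonempty set $S$ is $\phi_G(S)=e(S,V\setminus S)/(d|S|)$, where $e(\cdot,\cdot)$ counts the edges between two sets. The conductance $\phi(G)$ of the graph is the minimum of $\phi_G(S)$ over $|S|\le n/2$, and is $1$ for a single vertex. The inner conductance of $S$ is $\phi(G[S])$. A graph is $(k,\phi)$-clusterable if $V$ has a partition into at most $k$ sets of inner conductance at least $\phi$. The task is to accept these graphs and to reject graphs that are $\epsilon$-far from $(k,\phi^*)$-clusterable, for a threshold $\phi^*\le\phi$.

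The case $k=1$ is expansion testing. The tester proposed in \cite{GR00} was analyzed by Czumaj and Sohler \cite{CS}, Kale and Seshadhri \cite{KS}, and Nachmias and Shapira \cite{NS}. It reaches $\phi^*=\Omega(\mu\phi^2)$ with $\Ot(n^{1/2+\mu}/(\epsilon\phi^2))$ queries. Czumaj, Peng, and Sohler \cite{CPS} treated general $k$, with $\phi^*=\Theta(\phi^2\epsilon^4/\log n)$ and an extra condition on the edges between clusters. Silwal and Tidor \cite{ST} for $k=2$, and Chiplunkar et al.\ \cite{CKKMP} for all $k$, raised the threshold to $\Theta(\mu\phi^2\epsilon^2)$ with $n^{1/2+O(\mu)}\mathrm{poly}(1/\epsilon,1/\phi,\log n)$ queries. Quantum testers for $k=1$ were given in \cite{AmbCL,AS,Apers}. The best of these bounds is Apers's $\Ot(n^{1/3}/\phi)\,\mathrm{poly}(1/\epsilon)$. The exponents $1/2$ and $1/3$ are optimal, by \cite{GR02} and by recent work of Kayal, Sen, and Szab\'o \cite{KSS}, who ask how the complexity depends on the other parameters.

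These parameters cannot be studied one at a time. If $\phi^*$ is below a small multiple of $\epsilon$, then a graph that is $\epsilon$-far from $(k,\phi^*)$-clusterable has $\Omega(\epsilon n)$ connected components, and $\Ot(1/\epsilon)$ queries detect this (Proposition \ref{prop:structure}). Lower bounds accordingly assume $\epsilon=O(\phi^*)$; see \cite{Mel}. For small $\epsilon$, the thresholds quoted above for $k\ge2$ lie in the easy range. The substance of those results is their solution of the \emph{partition problem} \cite{CKKMP}, in which one must reject graphs that have $k+1$ large disjoint sets of low conductance.

Our main result, Theorem \ref{thm:main}, removes $\phi$ from the query bound and $\epsilon$ from the threshold. For $d\ge3$ and $\epsilon\ge 1/n$ it reaches $\phi^*=\Omega(\mu\phi^2)$ with $\Ot(n^\mu\sqrt{n/\epsilon})$ classical queries, or with $\Ot(n^\mu(n/\epsilon)^{1/3}+1/\epsilon)$ quantum queries. This improves the bounds above already for $k=1$. Theorem \ref{thm:lower} matches both bounds up to polylogarithmic factors, for the worst $\phi$, when $\mu=1/\log n$, $d\ge4$, and $\epsilon$ is at most a small multiple of $1/\log n$.

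For the partition problem with sets of linear size and conductance at most a small multiple of $\phi^2/\log n$, we use $\Ot(\sqrt n/\phi)$ classical or $\Ot(n^{1/3}\phi^{-2/3})$ quantum queries. Apers \cite[Section 1.3]{Apers} asked for these two bounds and for an extension to clusterability. We answer these questions for query complexity, and we show that the quantum bound is tight for each $\phi$ in the range stated in Theorem \ref{thm:lower}. We do not bound running time, we do not improve the quadratic relation between $\phi$ and $\phi^*$, and we do not claim that the classical bound is tight for each individual $\phi$.

The starting point is the idea of Silwal and Tidor \cite{ST} to inspect constant size principal submatrices of a random walk matrix. They look for two walk distributions that, after centering, are far from collinear. We look for $k+1$ distributions that are far from linearly dependent, and find them one at a time. Because the witness is so small, each candidate vertex needs to be examined only at the scale of the set it might belong to, and the candidates can be searched in superposition. We combine this with a repair lemma which shows that a graph far from clusterable, unless it has many components, has sparse sets of size $\Omega(\epsilon n/\phi^*)$. The gain of $1/\phi^*$ in size cancels the cost of the longer walks.

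Our classical estimate of inner products is essentially known. It combines the local push method \cite{AndCL} with random walks as in \cite{BL}. Cui, Wei, and Yang \cite{CWY} point out that the query cost of local push does not depend on the walk length, and they apply it to powers of the PageRank matrix. Our quantum estimate follows Apers's plan of classical preprocessing followed by a quantum walk \cite{Apers}, with local push in place of his seed sets.

Section \ref{sec:alg} states the algorithm and the theorems. Section \ref{sec:proof} proves the upper bounds, and Section \ref{sec:lower} proves the lower bounds.

\subsection{Definitions}

Let $\M$ be the lazy random walk matrix, with entry $1/(2d)$ on each edge and diagonal chosen so that rows sum to $1$. The Laplacian $\Lp=2\mathbf I-2\M$ has quadratic form $\f^T\Lp\f=\frac1d\sum_{uv\in E}(\f(u)-\f(v))^2$ and eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. For a parameter $\lambda\in(0,1]$, put $\alpha=\lambda/(2+\lambda)$ and $m=\lceil\log_2n\rceil$, and define
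\[
\R=\alpha\sum_{t\ge0}(1-\alpha)^t\M^t=(\mathbf I+\Lp/\lambda)^{-1},\qquad \p_u=\R^m\One_u .
\]
The matrix $\R$ is symmetric, nonnegative and stochastic. We write $\norm\cdot$ for the $l_2$ norm. Since $\p_u$ is a probability vector, $\norm{\p_u}^2\ge1/n$. ``With high probability'' means with probability $1-n^{-C}$, for a constant $C$ as large as we like. Taking $2m$ steps of $\R$ amounts to a lazy walk whose random length is $O(\lambda^{-1}\log n)$ with high probability.

\begin{definition}\normalfont
$\Vol(u_1,\dots,u_j)$ is the determinant of the Gram matrix of the unit vectors $\p_{u_i}/\norm{\p_{u_i}}$. For $j=0$ it equals $1$.
\end{definition}

If $W$ is the span of $\p_{u_1},\dots,\p_{u_{j-1}}$, then
\begin{equation}\label{eq:vol}
\Vol(u_1,\dots,u_{j-1},u)=\Vol(u_1,\dots,u_{j-1})\cdot\frac{\dist(\p_u,W)^2}{\norm{\p_u}^2}.
\end{equation}

\subsection{Preliminary Results}

The first fact follows by deleting the edges between clusters and applying Cheeger's inequality to each cluster.

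\begin{proposition}[Lemma 10 in \cite{CKKMP}]\label{prop:cheeger}
If $G$ is $(k,\phi)$-clusterable, then $\lambda_{k+1}\ge\phi^2/2$.
\end{proposition}

For permutations $\pi_1,\pi_2$ of $[N]$, let $H(\pi_1,\pi_2)$ be the graph with edges $\{x,\pi_i(x)\}$, with loops and repeated edges dropped.

\begin{proposition}[\cite{HLW,Fri}]\label{prop:exp}
There is a constant $\phi_0>0$ with the following properties. For every $N$, some $N$ vertex graph of maximum degree at most $3$ has conductance at least $\phi_0$. For uniformly random $\pi_1,\pi_2$, the graph $H(\pi_1,\pi_2)$ has conductance at least $\phi_0$ with probability $1-o(1)$.
\end{proposition}

The quantum tester uses two standard tools.

\begin{theorem}[Fast-forwarding \cite{AS}]\label{thm:qff}
For $t\le T$ and $\eta\in(0,1/2)$, there is a unitary $U_t$ using $O(\sqrt{T\log(1/\eta)})$ queries whose block with all ancilla qubits equal to zero is within $\eta$ of $\M^t$ in operator norm.
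\end{theorem}

\begin{theorem}[Amplitude estimation and amplification \cite{BHMT}]\label{thm:amp}
Let $\mathcal B$ be an algorithm that makes $q$ queries, and let $p\in[n^{-O(1)},1]$.
\begin{enumerate}
\item The norm of a given projection of the final state of $\mathcal B$ can be estimated within $\delta$, with high probability, using $\Ot(q(1+1/\delta))$ queries.
\item Suppose $\mathcal B$ either outputs a vertex or fails. Some algorithm with $\Ot(q/\sqrt p)$ queries outputs a vertex with high probability whenever $\mathcal B$ does so with probability at least $p$. It outputs each vertex with probability at most $\Ot(1/p)$ times the probability that $\mathcal B$ does.
\end{enumerate}
\end{theorem}

The last sentence holds because $T$ rounds of amplification scale the successful part of the state by at most $2T+1$. For a classical $\mathcal B$, plain repetition gives part 2 with $\Ot(q/p)$ queries.

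\section{Algorithm}\label{sec:alg}

We assume that $n$ exceeds a large constant, since otherwise we can read the whole graph. Given $\mu\in(0,1]$, set
\[
\gamma=n^{-\mu/(20k)},\qquad\theta=\frac{\gamma^2}{4(k+1)},\qquad D_j=\Big(\frac{\theta^2}{6k}\Big)^j .
\]
Given vertices $u_1,\dots,u_{j-1}$ and a scale $N$, call a vertex $u$
\begin{itemize}
\item \emph{good} if $\norm{\p_u}^2\ge\theta/N$ and $\Vol(u_1,\dots,u_{j-1},u)\ge D_j$;
\item \emph{bad} if $\Vol(u_1,\dots,u_{j-1},u)<D_j/2$.
\end{itemize}
The subroutine $\textbf{Search}(u_1,\dots,u_{j-1};N)$ has the following guarantee with high probability. It does not return a bad vertex, and it returns some vertex if at least $\theta N/4$ vertices are good. We implement it in Lemma \ref{lem:search}. It is the only place where the classical and quantum testers differ.

\begin{algorithm}[H]
\For{$j=1,\dots,k+1$}{
Run $\textbf{Search}(u_1,\dots,u_{j-1};N)$ for each $N\in\{1,2,4,\dots\}\cap[\beta n,2n]$\;
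If some run returns a vertex, call it $u_j$. Otherwise stop and accept\;}
Reject\;
\caption{$\textbf{Volume-Test}(G,\lambda,\beta,\mu)$}
\end{algorithm}

The full tester uses the constants $c_1$ and $B_1$ of Proposition \ref{prop:structure}. Let $c=\min\{c_1,1/(240kB_1)\}$ and $\phi^*=c\mu\phi^2$.

\begin{algorithm}[H]
If $c_1\epsilon n<4k$, read all of $G$ and answer exactly\;
For each $z\in\{1,2,4,\dots\}$ with $z\le4/(c_1\epsilon)$, sample $\lceil\log^3n/(\epsilon z)\rceil$ vertices and explore up to $z$ vertices from each. Do this $k+1$ times. Reject if $k+1$ distinct connected components were explored completely\;
Let $\beta=c_1\epsilon/\phi^*$. If $\beta>1$, accept. Otherwise run $\textbf{Volume-Test}(G,\phi^2/2,\beta,\mu)$\;
\caption{$\textbf{Clusterability-Test}(G,\phi,\epsilon,\mu)$}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $k\ge1$ and $d\ge3$. Let $\phi,\mu\in(0,1]$ and $1/n\le\epsilon\le1$. With probability at least $2/3$,
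\begin{enumerate}
\item \textbf{Clusterability-Test} accepts $G$ if it is $(k,\phi)$-clusterable;
\item \textbf{Clusterability-Test} rejects $G$ if it is $\epsilon$-far from $(k,c\mu\phi^2)$-clusterable.
\end{enumerate}
It uses $\Ot(n^\mu\sqrt{n/\epsilon})$ classical queries, or $\Ot(n^\mu(n/\epsilon)^{1/3}+1/\epsilon)$ quantum queries.
\end{theorem}

\begin{theorem}\label{thm:partition}
Fix $k$ and $d$, and let $\lambda,\beta,\mu\in(0,1]$. With high probability, \textbf{Volume-Test} accepts $G$ if $\lambda_{k+1}\ge\lambda$, and rejects $G$ if it has $k+1$ disjoint sets of size at least $\beta n$ and conductance at most $\mu\lambda/(120k)$. It uses $\Ot\big(n^\mu(n/(\beta\lambda))^{\nu}\big)$ queries, where $\nu=1/2$ classically and $\nu=1/3$ quantumly.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $d\ge4$. There are $c',c''>0$ such that the following hold for large $n$.
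\begin{enumerate}
\item For every $\phi\in[1/(c'n),c']$, it takes $\Omt(n^{1/3}\phi^{-2/3})$ quantum queries to distinguish $(k,\phi)$-clusterable graphs from graphs with $k+1$ disjoint sets of size at least $n/(5k)$ and conductance $0$.
\item Let $0<\kappa\le1$ and $1/n\le\epsilon\le c''\kappa$. Distinguishing $(k,\phi)$-clusterable graphs from graphs $\epsilon$-far from $(k,\kappa\phi^2)$-clusterable takes $\Omega(\sqrt{\kappa n/\epsilon})$ classical queries for some $\phi$, and $\Omt((\kappa n/\epsilon)^{1/3}+1/\epsilon)$ quantum queries for some $\phi$.
\end{enumerate}
\end{theorem}

\section{Proof of Main Theorem}\label{sec:proof}

\textbf{Volume-Test} makes $O(\log n)$ calls to \textbf{Search}. In the next two subsections we condition on all of them meeting their guarantee.

\subsection{Completeness: accepting \texorpdfstring{$(k,\phi)$}{(k,phi)}-clusterable graphs}

\begin{lemma}\label{lem:complete}
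If $\lambda_{k+1}\ge\lambda$, then \textbf{Volume-Test} accepts. Consequently, \textbf{Clusterability-Test} accepts every $(k,\phi)$-clusterable graph.
\end{lemma}
\begin{proof}
Let $U$ be the span of the first $k$ eigenvectors of $\Lp$. On $U^\perp$ the matrix $\R$ has norm at most $1/2$. So every unit vector $\p_u/\norm{\p_u}$ is within $2^{-m}\sqrt n\le n^{-1/2}$ of $U$. Given $k+1$ such vectors, some combination with a unit coefficient vector is orthogonal to $U$, and its squared norm is at most $(k+1)/n$. Their Gram matrix thus has one eigenvalue at most $(k+1)/n$, and the others are at most $k+1$. Hence $\Vol(u_1,\dots,u_{k+1})=O(1/n)$ for all choices of vertices.

On the other hand, $D_{k+1}=\Theta(\gamma^{4k+4})=\Omega(n^{-2/5})$. Every vertex is therefore bad in round $k+1$, and the test accepts. For the second claim, a $(k,\phi)$-clusterable graph has at most $k$ components, so step 2 does not reject it, and Proposition \ref{prop:cheeger} handles step 3.
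\end{proof}

\subsection{Soundness: rejecting graphs \texorpdfstring{$\epsilon$}{epsilon}-far from \texorpdfstring{$(k,\phi^*)$}{(k,phi*)}-clusterable}

The argument has three parts.
\begin{itemize}
\item If $G$ has $k+1$ large sparse sets, then every round of \textbf{Volume-Test} has many good vertices at some scale (Lemmas \ref{lem:angle} and \ref{lem:reject}).
\item If $G$ has no such sets, it consists of at most $k$ expanders and a small remainder (Lemma \ref{lem:decomp}).
\item The remainder can be absorbed with $O(\phi^*)$ edge changes per vertex, plus $O(1)$ per component (Lemma \ref{lem:repair}).
\end{itemize}

\begin{lemma}\label{lem:angle}
Let $S_1,\dots,S_{k+1}$ be disjoint sets of conductance at most $\psi=\mu\lambda/(120k)$, and let $W$ be a subspace of dimension at most $k$. For some $S=S_i$, at least $\theta|S|/2$ vertices $u$ satisfy
\[
\norm{\p_u}^2\ge\frac\theta{|S|}\qquad\text{and}\qquad\frac{\dist(\p_u,W)^2}{\norm{\p_u}^2}\ge\frac{\theta^2}{3k}.
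\]
\end{lemma}
\begin{proof}
By counting dimensions, there is a unit vector $\f=\sum_i a_i\One_{S_i}/\sqrt{|S_i|}$ with $\R^m\f\perp W$. Applying $(x-y)^2\le2x^2+2y^2$ to the edges leaving the sets gives $\f^T\Lp\f\le2\psi$. The function $x\mapsto(1+x/\lambda)^{-2m}$ is convex and decreasing, and $m\le3\ln n$. So Jensen's inequality gives
\[
\norm{\R^m\f}\ge(1+2\psi/\lambda)^{-m}\ge n^{-6\psi/\lambda}=\gamma .
\]
Let $\mathbf g=\R^m\f/\norm{\R^m\f}$ and $\mathbf h=\R^m\mathbf g$. Then $\norm{\mathbf h}\le1$ and $\langle\f,\mathbf h\rangle\ge\gamma$. Also $\mathbf h(u)=\langle\p_u,\mathbf g\rangle$, so $\dist(\p_u,W)\ge|\mathbf h(u)|$.

Since $\sum_i|a_i|\le\sqrt{k+1}$, some $S=S_i$ has
\[
\sum_{u\in S}|\mathbf h(u)|\ge\gamma\sqrt{|S|/(k+1)}=2\sqrt{\theta|S|}.
\]
Let $T=\{u\in S:\mathbf h(u)^2\ge\theta/|S|\}$. The vertices of $S\setminus T$ contribute at most $\sqrt{\theta|S|}$ to the sum. Those of $T$ contribute at most $\sqrt{|T|}$, by Cauchy--Schwarz. Thus $|T|\ge\theta|S|$.

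Let $\Pi$ project onto $W$. We have $\sum_u\norm{\Pi\p_u}^2=\norm{\Pi\R^m}_F^2\le k$, so at most $\theta|S|/2$ vertices have $\norm{\Pi\p_u}^2>2k/(\theta|S|)$. Every other $u\in T$ has $\norm{\p_u}^2\ge\dist(\p_u,W)^2\ge\theta/|S|$ and
\[
\frac{\dist(\p_u,W)^2}{\dist(\p_u,W)^2+\norm{\Pi\p_u}^2}\ge\frac{\theta}{\theta+2k/\theta}\ge\frac{\theta^2}{3k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reject}
If the sets in Lemma \ref{lem:angle} have size at least $\beta n$, then \textbf{Volume-Test} rejects.
\end{lemma}
\begin{proof}
At the start of round $j$ we have $\Vol(u_1,\dots,u_{j-1})\ge D_{j-1}/2$, because no bad vertex was returned. Apply Lemma \ref{lem:angle} to the span of $\p_{u_1},\dots,\p_{u_{j-1}}$, and let $N$ be the power of two in $[|S|,2|S|)$. By \eqref{eq:vol}, at least $\theta N/4$ vertices are good at this scale. So every round finds a vertex.
\end{proof}

We turn to graphs without many large sparse sets. The exchange argument below is in the spirit of Oveis Gharan and Trevisan \cite{OT}. Let $B_0=(8k)^k$.

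\begin{lemma}\label{lem:decomp}
For all $\tau\in(0,1]$ and $b>0$, one of the following holds.
\begin{enumerate}
\item There are $k+1$ disjoint sets of size at least $2^{-k}b$ and conductance at most $B_0\tau$.
\item $V$ is the disjoint union of at most $k$ sets of inner conductance at least $\tau/3$, called cores, and a set $J$ with $|J|\le4kb$ and $e(J,V\setminus J)\le B_0\tau d|J|$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $b>n$, take $J=V$. Otherwise put $\tau_h=(8k)^{h-1}\tau$. An $h$-family is a collection of $h$ disjoint sets of size at least $2^{1-h}b$ and conductance at most $\tau_h/4$. The set $V$ is a $1$-family, and a $(k+1)$-family gives the first outcome. So assume that for some $h\le k$ there is an $h$-family $A_1,\dots,A_h$ but no $(h+1)$-family. Choose a partition $P_1,\dots,P_h$ of $V$, with empty parts allowed, that minimizes
\[
\sum_{i<j}e(P_i,P_j)+\tau_hd\sum_i|A_i\setminus P_i| .
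\]
Moving all of $A_i$ into $P_i$ raises the first term by at most $\tau_hd|A_i|/4$ and lowers the second by $\tau_hd|A_i\setminus P_i|$. Hence $|P_i|\ge\frac34|A_i|\ge2^{-h}b$.

Moving $S\subseteq P_i$ to another part $P_j$ shows that $e(S,P_j)\le e(S,P_i\setminus S)+\tau_hd|S|$. Summing over $j$, for nonempty $S\subseteq P_i$,
\begin{equation}\label{eq:inherit}
e(S,P_i\setminus S)\le\tau_hd|S|\quad\Longrightarrow\quad\phi_G(S)\le2k\tau_h=\tau_{h+1}/4 .
\end{equation}
Let $J_i$ be a largest subset of $P_i$, possibly empty, with $|J_i|\le|P_i|/2$ and $e(J_i,P_i\setminus J_i)\le\tau_hd|J_i|$. The hypothesis of \eqref{eq:inherit} holds for $J_i$, for $P_i\setminus J_i$, and for each whole part. So $|J_i|<b$, since otherwise splitting $P_i$ would give an $(h+1)$-family.

If $|P_i|<4b$, put all of $P_i$ in $J$. Otherwise put $J_i$ in $J$ and make $C=P_i\setminus J_i$ a core. Then $|J|\le4kb$, and \eqref{eq:inherit} bounds the boundary of $J$.

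Suppose a nonempty $S\subseteq C$ has $|S|\le|C|/2$ and $e(S,C\setminus S)<\tau_hd|S|/3$. Split $P_i$ into $T=J_i\cup S$ and $T'=C\setminus S$. Then $|T'|\ge|S|$ and $|T'|>\frac38|P_i|\ge\frac32|J_i|$, so
\[
e(T,T')\le\tau_hd\,(|J_i|+|S|/3)\le\tau_hd\min\{|T|,|T'|\}.
\]
Both sides are larger than $J_i$, so the smaller one contradicts the choice of $J_i$. Thus each core has inner conductance at least $\tau_h/3\ge\tau/3$.
\end{proof}

The repair uses connected pieces of equal order. A tree of maximum degree at most $d$ with at least $s$ vertices splits into subtrees of sizes between $s$ and $2ds$. To see this, root it, repeatedly remove a minimal rooted subtree with at least $s$ vertices, and add what is left to the last subtree removed.

\begin{lemma}\label{lem:pieces}
Suppose $V$ is partitioned into connected pieces of size at most $\rho$. Let $F$ be a graph on the pieces with maximum degree at most $4$ and conductance at least $\phi_0$. If $G$ has an edge between any two pieces adjacent in $F$, then $\phi(G)=\Omega(1/\rho)$.
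\end{lemma}
\begin{proof}
A cut of $G$ with $z$ edges splits at most $z$ pieces. One of its sides $S$ contains at most half of the pieces entirely, say $a$ of them. There are $\Omega(a)$ edges of $F$ leaving these pieces, and each is cut or leads to a split piece. So $a=O(z)$, and $|S|\le\rho(a+z)=O(\rho z)$.
\end{proof}

Earlier repair arguments \cite{CS,CPS} rewire the whole exceptional set. We change only $O(1)$ edges per piece. Let $\comp(G)$ be the number of components of $G$.

\begin{lemma}\label{lem:repair}
Let $d\ge3$. In the second outcome of Lemma \ref{lem:decomp}, $O(\comp(G)+\tau b)$ edge changes make $G$ a $(k,\Omega(\tau))$-clusterable graph of maximum degree at most $d$.
\end{lemma}
\begin{proof}
Assume $J\ne\emptyset$ and let $s=\lceil2/\tau\rceil$. If no core has at least $\max\{s,2d|J|\}$ vertices, then $n=O(b+s)$. In that case discard the cores and set $J=V$. In either case $|J|=O(b+s)$, and $G[J]$ has at most $\comp(G)+e(J,V\setminus J)=O(\comp(G)+\tau b)$ components.

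To \emph{clear} a leaf of a tree (or its only vertex) is to delete all edges of $G$ at that vertex that are not in the tree. Since $d\ge3$, a cleared vertex has room for two new edges. Take a spanning tree of each component of $G[J]$, clear one leaf in each, and link these leaves in a path. Now $J$ has a spanning tree. Split it into subtrees of sizes between $s$ and $2ds$, or keep it as one piece if $|J|<s$. The number of pieces is $q\le\max\{1,|J|/s\}=O(1+\tau b)$. It remains to make $O(q)$ further changes.

Suppose first that $J=V$. If $q\ge2$, clear two leaves of each piece and join the pieces along a degree $3$ expander from Proposition \ref{prop:exp}. By Lemma \ref{lem:pieces}, which also covers $q=1$, the whole graph has conductance $\Omega(\tau)$.

Otherwise let $C$ be a core with $|C|\ge\max\{s,2d|J|\}$. It is connected, so it splits into at least $q$ connected pieces of sizes between $s$ and $2ds$. Give each piece $Q$ of $J$ its own piece $Q'$ of $C$. Clear a leaf $w$ of $Q$, and replace one edge $xy$ inside $Q'$ by the edges $xw$ and $wy$. The degree bound is kept, $Q\cup Q'$ is connected, and the subgraphs induced by the other cores are unchanged.

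Consider a cut of $C\cup J$ with $z$ edges, and let $S$ be a side with $|S\cap C|\le|C|/2$. Each old edge between $S\cap C$ and $C\setminus S$ still accounts for a cut edge, so $|S\cap C|\le3z/(\tau d)$. If $S$ meets a piece $Q$, then either $Q\cup Q'$ contains a cut edge or $Q'\subseteq S$. Hence
\[
|S\cap J|\le2ds\,\big(z+|S\cap C|/s\big)=O(z/\tau).
\]
So $C\cup J$ has inner conductance $\Omega(\tau)$.
\end{proof}

\begin{proposition}\label{prop:structure}
For $d\ge3$ there are constants $c_1,B_1>0$ with the following property. Let $0<\phi^*\le c_1$, and let $G$ be $\epsilon$-far from $(k,\phi^*)$-clusterable. Then either $\comp(G)\ge c_1\epsilon n$, or $G$ has $k+1$ disjoint sets of size at least $c_1\epsilon n/\phi^*$ and conductance at most $B_1\phi^*$.
\end{proposition}
\begin{proof}
Say that Lemma \ref{lem:repair} reaches inner conductance $c_2\tau$ with at most $B_2(\comp(G)+\tau b)$ changes. We take $c_1\le c_2$ and apply Lemma \ref{lem:decomp} with $\tau=\phi^*/c_2$ and $b=\epsilon n/(2B_2\tau)$. Its first outcome gives the sets. Its second gives $B_2\comp(G)+\epsilon n/2>\epsilon dn$, and so $\comp(G)>\epsilon n/B_2$.
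\end{proof}

\begin{lemma}\label{lem:sound}
If $G$ is $\epsilon$-far from $(k,c\mu\phi^2)$-clusterable, then \textbf{Clusterability-Test} rejects with high probability.
\end{lemma}
\begin{proof}
We may assume $c_1\epsilon n\ge4k$. If Proposition \ref{prop:structure} gives $k+1$ sets, then $\beta\le1$, and their conductance is at most $\mu(\phi^2/2)/(120k)$ by the choice of $c$. Lemma \ref{lem:reject} applies.

Otherwise at least $c_1\epsilon n/2$ components have at most $2/(c_1\epsilon)$ vertices. As long as at most $k$ have been found, at least $c_1\epsilon n/4$ of them remain. For some $z$ in step 2, $\Omega(\epsilon n/\log n)$ of these have size in $(z/2,z]$. A random vertex lies in one of them with probability $\Omega(\epsilon z/\log n)$. So each of the $k+1$ repetitions finds a new component with high probability.
\end{proof}

\subsection{Query complexity: implementing the search}

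We start with the local push method of \cite{AndCL}, in the variant of \cite{CWY} that leaves some mass behind.

\begin{lemma}\label{lem:push}
Given $A\ge1$ and a known vector $\x\ge0$ with $\norm\x_1\le1$, we can use $2dA$ queries to find $\y,\rr\ge0$ with
\[
\R\x=\y+\R\rr,\qquad\norm\y_1+\norm\rr_1=\norm\x_1,\qquad\norm\rr_\infty\le1/A .
\]
\end{lemma}
\begin{proof}
Start with $\y=0$ and $\rr=\x$. While some $v$ has $\rr(v)>1/A$, let $\delta=\rr(v)-1/(2A)$, add $\alpha\delta\One_v$ to $\y$, and add $(1-\alpha)\delta\M\One_v-\delta\One_v$ to $\rr$. Both equations are preserved, since $\R=\alpha\mathbf I+(1-\alpha)\R\M$. The process stops because each step adds at least $\alpha/(2A)$ to $\norm\y_1$. Once $v$ has been used, $\rr(v)\ge1/(2A)$ forever. So at most $2A$ distinct vertices are used, and we read each of their neighbor lists once.
\end{proof}

To \emph{prepare} a vertex $v$ with budget $A$, start from $\x_0=\One_v$ and apply the lemma $2m$ times, obtaining $\R\x_j=\x_{j+1}+\R\rr_j$. This takes $\Ot(A)$ queries. By induction,
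\begin{equation}\label{eq:prep}
\R^i\One_v=\x_i+\sum_{j<i}\R^{i-j}\rr_j\qquad(0\le i\le2m).
\end{equation}

\begin{lemma}\label{lem:est}
Let $u$ and $v$, possibly equal, be prepared with budgets $A_u$ and $A_v$. Let $a_u,a_v,\xi,\lambda\in[n^{-O(1)},1]$. Write $\bar a_u=\max\{a_u,\norm{\p_u}\}$, and similarly for $v$. With high probability we can estimate $\langle\p_u,\p_v\rangle$ within $\xi\bar a_u\bar a_v$ using
\[
\Ot\Big(\frac1\lambda\Big(1+\frac1{\xi^2a_ua_vA_v}\Big)\Big)\quad\text{or}\quad
\Ot\Big(\frac1{\xi\sqrt\lambda}\Big(1+\frac1{a_u\sqrt{A_u}}+\frac1{a_v\sqrt{A_v}}\Big)\Big)
\]
further classical or quantum queries, respectively.
\end{lemma}
\begin{proof}
\emph{Classical.} Run the chain $\R$ from $X_0=u$ for $2m$ steps, which takes $\Ot(1/\lambda)$ queries. With the vectors prepared for $v$, let $Y=\sum_{j<2m}\rr_j(X_{2m-j})$. By \eqref{eq:prep} and symmetry, $\x_{2m}(u)+\mathbb EY=\langle\p_u,\p_v\rangle$. Since $0\le Y\le2m/A_v$, its variance is at most $2m\,\mathbb EY/A_v\le2m\bar a_u\bar a_v/A_v$. By Chebyshev's inequality, the mean of $O(1+m/(\xi^2a_ua_vA_v))$ samples is accurate enough with probability $3/4$. Take the median of $O(\log n)$ such means.

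\emph{Quantum.} We first show how to estimate $\norm{\sum_{i\le m}\R^i\z_i}$ within $\delta$ for known vectors $\z_i$. Let $Z=\sum_i\norm{\z_i}$, and assume $Z/\delta\le n^{O(1)}$. Write $\R^i=\sum_tw_{i,t}\M^t$, where $w_{i,\cdot}$ is a probability distribution. Restricting to $t\le T=O(\lambda^{-1}\log n)$ and renormalizing causes an error $n^{-C}$. Create the state $\sum_{i,t}\sqrt{w_{i,t}\norm{\z_i}/Z}\,|i,t\rangle$. Controlled on $(i,t)$, create $\z_i/\norm{\z_i}$ and apply $U_t$ from Theorem \ref{thm:qff} with $\eta=n^{-C}$. Then undo the first step. Only $U_t$ makes queries. The part of the final state with all auxiliary registers zero is $Z^{-1}\sum_i\R^i\z_i$, up to error $O(n^{-C})$. By Theorem \ref{thm:amp}, the estimate costs $\Ot(\lambda^{-1/2}(1+Z/\delta))$ queries.

By \eqref{eq:prep}, $\p_u$ has this form with $Z\le\norm{\x_m}+m/\sqrt{A_u}$, because $\norm{\rr_j}^2\le\norm{\rr_j}_\infty\norm{\rr_j}_1$. Also $0\le\x_m\le\p_u$ entrywise. Estimate $\norm{\p_u}$ within $\frac14\max\{a_u,\norm{\x_m}\}$, and let $\tilde a_u$ be the maximum of this estimate, $a_u$ and $\norm{\x_m}$. Then $|\tilde a_u-\bar a_u|\le\bar a_u/4$. Do the same for $v$.

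The vectors $\p_u/\tilde a_u\pm\p_v/\tilde a_v$ have norm at most $3$. They have the above form with $Z\le2+m/(a_u\sqrt{A_u})+m/(a_v\sqrt{A_v})$. Estimate both norms within a small multiple of $\xi$. The difference of their squares is $4\langle\p_u,\p_v\rangle/(\tilde a_u\tilde a_v)$, which gives the result.
\end{proof}

\begin{lemma}\label{lem:search}
Let $K=1/(\beta\lambda)$ and $\max\{1,\beta n\}\le N\le2n$. \textbf{Search} can be implemented with $\Ot(n^\mu(nK)^\nu)$ queries, where $\nu=1/2$ classically and $\nu=1/3$ quantumly.
\end{lemma}
\begin{proof}
Put $A^*=(nK)^\nu$ and $A=(N/\lambda)^\nu$. If $A^*>n$, read the whole graph. So we may assume $K\le A^*\le n$ in the classical case and $\sqrt K\le A^*\le n$ in the quantum case. Let $\xi$ be a small multiple of $D_{k+1}$.

\emph{Setup.} Prepare $u_1,\dots,u_{j-1}$ with budget $A^*$. Estimate their Gram matrix by Lemma \ref{lem:est}, with $a_{u_i}=n^{-1/2}\le\norm{\p_{u_i}}$.

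\emph{One trial.} Pick a uniform vertex $u$, prepare it with budget $A$, and set $a_u=\sqrt{\theta/N}$. Estimate $\norm{\p_u}^2$, and fail if the estimate is below $a_u^2/2$. With high probability a good vertex passes, and a vertex that passes has $\bar a_u\le2\norm{\p_u}$. Next estimate each $\langle\p_u,\p_{u_i}\rangle$, taking $v=u_i$ in Lemma \ref{lem:est}. We now know every entry of the normalized Gram matrix, and hence its determinant, within $O(\xi)$. By the choice of $\xi$, the error in the determinant is less than $D_j/4$. Output $u$ if the estimated determinant is at least $3D_j/4$, and fail otherwise.

Once sampled, a good vertex is output with high probability, and a bad vertex is output with probability at most $n^{-C}$. Apply part 2 of Theorem \ref{thm:amp}, or classical repetition, with $p=\theta N/(8n)$. This gives the guarantee of \textbf{Search}.

\emph{Cost.} The powers of $\xi$ and $\theta$ contribute at most $O(\xi^{-2}\theta^{-2})=O(\gamma^{-8k-12})=O(n^\mu)$. We omit them and the logarithms, and we use $n/(N\lambda)\le K$. Classically, the setup costs $A^*+K(1+n/A^*)=O(A^*)$, and the trials cost
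\[
\frac nN\Big(A+\frac1\lambda\Big(1+\frac NA+\frac{\sqrt{Nn}}{A^*}\Big)\Big)
=O\Big(\frac n{\sqrt{N\lambda}}+K+\frac{nK}{A^*}\Big)=O(A^*).
\]
Quantumly, the setup costs $A^*+\sqrt K(1+\sqrt{n/A^*})=O(A^*)$, and the trials cost
\[
\sqrt{\frac nN}\Big(A+\frac1{\sqrt\lambda}\Big(1+\sqrt{\frac NA}+\sqrt{\frac n{A^*}}\Big)\Big)
=O\Big(\frac{n^{1/3}}{\beta^{1/6}\lambda^{1/3}}+\sqrt K+\sqrt{\frac{nK}{A^*}}\Big)=O(A^*).\qedhere
\]
\end{proof}

Lemmas \ref{lem:complete}, \ref{lem:reject} and \ref{lem:search} prove Theorem \ref{thm:partition}. Correctness in Theorem \ref{thm:main} follows from Lemmas \ref{lem:complete} and \ref{lem:sound}. Steps 1 and 2 of \textbf{Clusterability-Test} use $\Ot(1/\epsilon)$ queries, and $1/\epsilon\le\sqrt{n/\epsilon}$. In step 3 the conductance cancels:
\[
\beta\lambda=\frac{c_1\epsilon}{c\mu\phi^2}\cdot\frac{\phi^2}2=\Omega(\epsilon).
\]
Theorem \ref{thm:partition} now gives the query bounds of Theorem \ref{thm:main}.

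\section{Proof of the Lower Bounds}\label{sec:lower}

We build hard graphs on $n'=\lfloor n/k\rfloor$ vertices. The other vertices form $k-1$ fixed components, each with at least $n'$ vertices and conductance at least $\phi_0$.

\begin{lemma}\label{lem:far}
If $G$ has $k+1$ disjoint sets of size at least $s$ and conductance $0$, then at least $\phi^*ds/k$ edge changes are needed to make it $(k,\phi^*)$-clusterable.
\end{lemma}
\begin{proof}
Each set has at least $s/k$ vertices in some cluster of the new graph, and two sets $S,S'$ must use the same cluster $C$. The cut between $S\cap C$ and $C\setminus S$ then has at least $\phi^*ds/k$ edges, all of them new.
\end{proof}

Below, a query to a permutation may evaluate it or its inverse. A neighbor query to $H(\pi_1,\pi_2)$ costs $O(1)$ such queries. An \emph{arc} is a statement $\pi_i(x)=x'$.

\subsection{Classical algorithms: a small hidden component}

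\begin{lemma}\label{lem:classical}
Let $1\le s\le N/2$ and $\beta=s/N$. Let $\mathcal D$ be the uniform distribution on pairs of permutations of $[N]$. Let $\mathcal D'$ pick a uniform set $S$ of size $s$ and then a uniform pair preserving $S$. If a classical algorithm makes $q$ queries and $\beta q^2/N$ is below a small constant, then its acceptance probability under $\mathcal D'$ is at least $0.98$ times that under $\mathcal D$.
\end{lemma}
\begin{proof}
It suffices to compare the probabilities of any consistent set of at most $q$ arcs. View the arcs as a multigraph without isolated vertices. Under $\mathcal D'$, each component lies inside or outside $S$. Let $I$ be a set of components and $O$ its complement. Write $v_I$ for the number of vertices in $I$, $e_{I,i}$ for its number of arcs of $\pi_i$, and $e_I=e_{I,1}+e_{I,2}$, and similarly for $O$. With $(x)_a$ the falling factorial, the ratio of the two probabilities is
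\[
\sum_I\frac{g(v_I,v_O)}{g(e_{I,1},e_{O,1})\,g(e_{I,2},e_{O,2})},\qquad g(a,b)=\frac{(s)_a(N-s)_b}{(N)_{a+b}},
\]
summed over those $I$ with nonzero numerator. Note that $q/N$ is small, since $\beta\ge1/N$. For $a\le300\beta q$ and $a+b\le2q$,
\[
\frac{g(a,b)}{\beta^a(1-\beta)^b}=\prod_{i<a}\frac{1-i/s}{1-(b+i)/N}\prod_{i<b}\frac{1-i/(N-s)}{1-i/N}=e^{\pm O(\beta q^2/N)} .
\]
In each component the number of vertices exceeds the number of arcs by at most one. So every term with $v_I+e_I\le300\beta q$ is at least
\[
0.99\,\beta^{v_I-e_I}(1-\beta)^{v_O-e_O}\ge0.99\,\beta^{|I|}(1-\beta)^{|O|}.
\]
If each component is put in $I$ independently with probability $\beta$, then $v_I+e_I$ has mean at most $3\beta q$. By Markov's inequality, these terms sum to at least $0.99^2>0.98$.
\end{proof}

\subsection{Quantum algorithms: stretching the edges}

The next lemma is the bound of Kayal, Sen, and Szab\'o \cite{KSS}, which sharpened that of Ambainis, Childs, and Liu \cite{AmbCL}. We need it for a particular promise, so we give a short proof. It follows their plan of approximating the acceptance probability by a polynomial in the number of blocks. We use the following fact \cite{NiSz}: a real polynomial that is $O(1)$ in absolute value on $\{1,\dots,R\}$, and whose values at $1$ and $2$ differ by $\Omega(1)$, has degree $\Omega(\sqrt R)$.

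\begin{lemma}\label{lem:base}
It takes $\Omega(N^{1/3}/\log^{4/3}N)$ quantum queries to distinguish pairs with $\phi(H(\pi_1,\pi_2))\ge\phi_0$ from pairs that preserve a set of size between $N/3$ and $2N/3$.
\end{lemma}
\begin{proof}
Suppose $q\le N^{1/3}$ queries suffice. Color $[N]$ independently and uniformly with $r$ colors, choose a uniform pair preserving the colors, and let $P(r)$ be the acceptance probability. By Proposition \ref{prop:exp}, $|P(1)-P(2)|\ge1/3-o(1)$.

Expand the final state over all sequences of queries and answers. This writes $P(r)$ as a sum of $N^{O(q)}$ terms $a_T\Pr[T]$, where $|a_T|\le1$ does not depend on $r$, and $T$ is a consistent list of $e\le2q$ distinct arcs. Let $w_{xy}$ equal $r$ if $x$ and $y$ have the same color, and $0$ otherwise. For an arc $\pi_i(x)=x'$ of $T$, let $Y=\frac1N\sum_yw_{xy}$, where $y$ ranges over the points that are not the tail of an earlier arc of $\pi_i$. Revealing the arcs in order gives
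\[
\Pr[T]=\mathbb E\prod_{\text{arcs}}\frac{w_{xx'}}N\cdot\frac1Y .
\]
Expand $\prod1/Y$ as a power series in the variables $1-Y$, and truncate it at total degree $\Delta=\lceil Cq\log N\rceil$. Let $r\le R=\lfloor N/(C'\Delta\log N)\rfloor$. There are at most $2^{j+e}$ monomials of degree $j$. So if every $|1-Y|\le1/4$, the truncation error is at most $2^{e-\Delta}$. By Chernoff's bound this condition fails with probability at most $4q\exp(-\Omega(N/r))$. Even then the error is $N^{O(\Delta)}$, because $1/N\le Y\le N$. Also $w_{xx'}/N\le1$. For large constants $C$ and $C'$, the total change in $P(r)$ is thus at most $0.01$.

After truncation we have the expectation of a fixed polynomial of degree at most $\Delta+2q$ in the $w_{xy}$. A monomial corresponds to a multigraph with $e'$ edges, $v'$ vertices and $t$ components. Its expectation is $r^{e'-v'+t}$, and $0\le e'-v'+t\le e'$. Taking real parts, $P$ is within $0.01$ of a real polynomial of degree $O(\Delta)$ on $\{1,\dots,R\}$. Hence $\Delta^2=\Omega(R)$, that is, $q^3\log^4N=\Omega(N)$.
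\end{proof}

We now amplify this bound, using the following theorem of Lee et al.\ \cite{LMRSS}. Let $F$ be a partial Boolean function on strings over a finite alphabet. Up to absolute constant factors, its quantum query complexity $Q(F)$ is the least $w$ for which there are vectors $\mathbf a_{x,i},\mathbf b_{x,i}$ satisfying
\[
\sum_i\norm{\mathbf a_{x,i}}^2\le w,\qquad\sum_i\norm{\mathbf b_{x,i}}^2\le w,\qquad\sum_{i:\,x_i\ne y_i}\langle\mathbf a_{x,i},\mathbf b_{y,i}\rangle=1\ \text{ if }F(x)\ne F(y).
\]

\begin{lemma}\label{lem:lift}
Let $f$ be a partial Boolean function of a permutation of a finite set $X$, and let $F(\sigma_1,\dots,\sigma_\ell)=f(\sigma_\ell\cdots\sigma_1)$. Then $Q(F)=\Omega(\ell\,Q(f))$.
\end{lemma}
\begin{proof}
Take vectors for $F$ with value $w$. Let $\omega$ consist of a uniform index $j$ and uniform permutations $\sigma_i$ for $i\ne j$. Each $\pi$ determines a unique completion $\sigma^\omega(\pi)$ with product $\pi$. Its $j$th entry is $\pi$ multiplied on both sides by permutations that depend only on $\omega$. So there is a bijection $i\mapsto i_\omega$, from the positions in the tables of $\pi^{\pm1}$ to those in the tables of $\sigma_j^{\pm1}$, with the following property. The inputs $\sigma^\omega(\pi)$ and $\sigma^\omega(\pi')$ differ exactly at those $i_\omega$ for which $\pi$ and $\pi'$ differ at $i$.

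Define $\mathbf a'_{\pi,i}=\bigoplus_\omega\sqrt{\Pr[\omega]}\;\mathbf a_{\sigma^\omega(\pi),i_\omega}$, and define $\mathbf b'$ in the same way. The equality constraints for $f$ are averages of those for $F$. For fixed $\pi$, the input $\sigma^\omega(\pi)$ is a uniform factorization of $\pi$, independent of $j$. Therefore
\[
\sum_i\norm{\mathbf a'_{\pi,i}}^2=\frac1\ell\,\mathbb E_\sigma\sum_{i'}\norm{\mathbf a_{\sigma,i'}}^2\le\frac w\ell,
\]
where $i'$ ranges over all positions of $\sigma$. The same holds for $\mathbf b'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part 1.} For $N\le n'/6$, let $X=[N]\times\{1,2\}$ and $\ell=\lfloor n'/(2N)\rfloor-1\ge2$. Identify a pair $(\pi_1,\pi_2)$ with the permutation $\pi(x,i)=(\pi_i(x),i)$ of $X$. Given a factorization $\pi=\sigma_\ell\cdots\sigma_1$, build a graph on $X\times\{0,\dots,\ell\}$ as follows. Join $(y,j-1)$ to $(\sigma_j(y),j)$ for all $y$ and $j$, which creates $2N$ strands of length $\ell$. For each $x\in[N]$, link the four vertices of $\{x\}\times\{1,2\}\times\{0,\ell\}$ in a path. Extend these short paths by at most two vertices each, to reach $n'$ vertices. The maximum degree is $3$, and a neighbor query costs $O(1)$ queries to the $\sigma_j$.

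The short path of $x$, with the interiors of the two strands that start there, is a connected piece of size between $2\ell+2$ and $2\ell+4$. Two pieces are adjacent exactly when the corresponding points are adjacent in $H(\pi_1,\pi_2)$. If $H$ has conductance at least $\phi_0$, Lemma \ref{lem:pieces} gives conductance $\Omega(N/n)$. If the pair preserves a set of size between $N/3$ and $2N/3$, the graph splits into two parts of size at least $n'/4\ge n/(5k)$.

Take $N$ to be a large constant times $\phi n$, which is allowed when $c'$ is small. Lemmas \ref{lem:base} and \ref{lem:lift} give the lower bound $\Omt(\ell N^{1/3})=\Omt(n^{1/3}\phi^{-2/3})$.

\emph{Part 2, quantum.} Take $\phi=\sqrt{6k^2\epsilon/\kappa}$, which lies in the range of part 1 when $c''$ is small. By Lemma \ref{lem:far}, the graphs rejected in part 1 are $\epsilon$-far from $(k,\kappa\phi^2)$-clusterable. This gives $\Omt((\kappa n/\epsilon)^{1/3})$.

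For the term $1/\epsilon$, use the same construction with $N=\lceil\epsilon dn\rceil+C$, for a large constant $C>k$. Let $f$ distinguish pairs with $\phi(H)\ge\phi_0$ from the pair of identities. The first kind gives $(k,\Omega(\epsilon))$-clusterable graphs. The second gives more than $\epsilon dn+k$ components, so it is $\epsilon$-far from $(k,\phi^*)$-clusterable for every $\phi^*>0$. Since $Q(f)\ge1$, Lemma \ref{lem:lift} gives $\Omega(\ell)=\Omega(1/\epsilon)$.

\emph{Part 2, classical.} Take $\phi=\phi_0$, $N=n'$ and $s=\lfloor k\epsilon n/(\kappa\phi_0^2)\rfloor+1$, so that $s\le N/2$ for small $c''$. Use the graph $H(\pi_1,\pi_2)$. Under $\mathcal D$, the whole graph is $(k,\phi)$-clusterable with probability $1-o(1)$. Under $\mathcal D'$, it is $\epsilon$-far from $(k,\kappa\phi^2)$-clusterable by Lemma \ref{lem:far}. By Lemma \ref{lem:classical}, a tester needs $\Omega(N/\sqrt s)=\Omega(\sqrt{\kappa n/\epsilon})$ queries.
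\end{proof}

\end{document}
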